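\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\logit}{logit}

\title{Conflict rates certify convex variational data association on model-generated data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal probabilities in multiple scan data association must be approximated, and the usual approximations can be confidently wrong. Williams and Lau proposed convex free energies as a remedy, with experimental support. This paper proves that the accuracy of the resulting beliefs is controlled by their own conflict rate $c$, the expected number of pairs of targets that claim the same measurement, per measurement. We assume a known number of independent point targets, Poisson false alarms, data drawn from the model, and exact optimisation of the fractional free energy. If the fractional weights sum to $\Gamma\le1/2$, the expected Kullback-Leibler error, summed over targets, is at most $6c\log(5/c)$ nats per measurement. This holds for all priors and sensors and for any numbers of targets and scans, and the rate is optimal for three or more scans. A power law bound holds for $1/2<\Gamma<1$, and no bound is possible for $\Gamma\ge1$. Joint probabilistic data association admits no such bound uniformly in the number of scans, even when each update is exact, whereas a recursive filter with zero fractional weight does. The main tool is an entropy inequality for random sets with a data-dependent fractional cover.
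\end{abstract}

\section{Introduction}

A multiple target tracker has to report where its targets may be without knowing which measurement came from which target. When several scans are considered together, the exact posterior is a sum over multidimensional assignments. With two scans, deciding whether this sum is non-zero already includes three-dimensional matching \cite{Karp}. Trackers therefore report approximate marginal distributions, or \emph{beliefs}, and the user needs to know when these can be trusted.

Three families of methods are relevant here:
\begin{enumerate}
\item Joint probabilistic data association (JPDA) \cite{JPDA} processes one scan at a time, and replaces each posterior by the product of its marginals. As in \cite{WL}, we use the name for the version that keeps whole marginal distributions.
\item Belief propagation (BP) optimises the Bethe free energy, for one scan \cite{WL14} or for several \cite{Meyer,WL}. The single scan objective is convex \cite{Von}, but the multiple scan objective is not.
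\item The convex variational method of Williams and Lau \cite{WL} multiplies the Bethe correction for scan $s$ by a fractional weight $\gamma_s$, following \cite{CY}. It is strictly convex when $\Gamma=\sum_s\gamma_s<1$.
\end{enumerate}
In the experiments of \cite{WL}, nominal $99\%$ regions produced by BP-based methods missed between $8\%$ and $13\%$ of targets, while the convex method was conservative. This robustness was attributed to convexity. Convexity ensures that the optimum can be found, but does not by itself place that optimum near the posterior. Other systematic effects of JPDA and BP are studied in \cite{Krop}.

Much is known about accuracy for a single scan. The Bethe permanent is a lower bound on the permanent \cite{Gur}, and the weight $1/2$ gives an upper bound \cite{AR}. Deterministic approximations within factors $(1+\varepsilon)^n$ and $e^{o(n)}$ have recently been obtained \cite{DJ,KLM}. Association probabilities can be estimated by Markov chain Monte Carlo \cite{Oh}, and computable error bounds appear in \cite{Chen,Michael}. These results use the structure of bipartite matchings, which is lost when a second scan is added.

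For general graphical models, marginals can be bounded by propagating errors along trees \cite{Ihler,MK}, which is informative when influence decays. Convex hierarchies have guarantees for dense models \cite{Ris}, and strong convexity gives stability \cite{Wai,London}. One can also compare a variational upper bound with the weight of a good global hypothesis, if such a hypothesis can be found. To our knowledge, no earlier result bounds the error of multiple scan variational beliefs uniformly over sensor models and problem sizes.

\subsection{Contributions}

This paper shows that, on data generated by the model, convex beliefs carry their own error bound. Draw one association history for each target, independently from its belief, and count the pairs of targets that claim a common measurement. The expected count is a simple function of the beliefs. Theorem \ref{th:main} bounds the divergence from the exact multiple scan marginals in terms of this count and the number of measurements. It needs no decay of correlations, no condition on the loops of the graph, and no feasible global hypothesis.

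Together with the examples in section \ref{sec:ex}, this identifies the role of convexity. For a given set of weights, the error per measurement vanishes with the conflict rate, uniformly over models, \emph{if and only if} $\Gamma<1$. For $\Gamma\le1/2$ and at least three scans we determine the optimal rate.

The corresponding statement for arbitrary data is false. The step that uses the model is theorem \ref{th:ev}, which shows that the variational approximation of the data density, discounted by a penalty for conflicts, integrates to at most one.

Two further results follow by the same method. For fixed numbers of targets and scans and $\Gamma<1$, the worst-case probability that a target lies in a region of belief $\varepsilon$ has order $\varepsilon^{\min\{1,2-2\Gamma\}}$. Also, the recursive filter with weight zero obeys the conflict bound for any number of scans, while the error of JPDA can grow exponentially.

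\section{Background and Model}

We use natural logarithms and set $0\log0=0$. Entropy, mutual information and Kullback-Leibler divergence are written $H$, $I$ and $\KL$, and $h$ is the binary entropy function. Their standard properties can be found in \cite{CT}.

\subsection{Multiple scan data association}
\label{ss:model}

There are $n$ targets with independent states $x^1,\dots,x^n$ and arbitrary priors. A state may contain a label, a whole trajectory and existence indicators. There are $S$ scans. Given the states, independently for each $i$ and $s$, target $i$ is detected in scan $s$ with probability $P_s^{\mathrm d}(x^i)$, and then yields a measurement in $\mathbb{R}^{d_s}$ with density $p_s(\cdot|x^i)$. False alarms form independent Poisson processes with integrable intensities $\lambda_s\ge0$ and total mean $\Lambda$.

The data are $Z=(Z_1,\dots,Z_S)$, where $Z_s=\{z_s^1,\dots,z_s^{m_s}\}$. Let $m=\sum_sm_s$, and assume that $\bar m=\E m>0$. We use $u$ for a measurement in any scan, and $\lambda_u$ for the false alarm intensity there.

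A \emph{history} is a vector $a=(a_1,\dots,a_S)$ with $a_s\in\{0,\dots,m_s\}$, where zero denotes a missed detection. Its weight for target $i$ is
\begin{equation}
w^i(a)=\E_{x^i}\prod_s\psi_s(x^i,a_s),\qquad
\psi_s(x,j)=\begin{cases}P_s^{\mathrm d}(x)\,p_s(z_s^j|x),&j>0,\\ 1-P_s^{\mathrm d}(x),&j=0.\end{cases}
\end{equation}
A \emph{global hypothesis} $\ba=(a^1,\dots,a^n)$ is a choice of histories in which no measurement is used twice. Define
\begin{equation}
w(\ba)=e^{-\Lambda}\prod_iw^i(a^i)\prod_{u\text{ unused}}\lambda_u,\qquad L(Z)=\sum_{\ba}w(\ba).
\end{equation}
Then $L$ is the density of the data with respect to the set integral $\int g\,\delta Z=\sum_{m_1,\dots,m_S}(\prod_sm_s!)^{-1}\int g\,\mathrm dz$. The posterior is $P(\ba)=w(\ba)/L(Z)$, with marginals $p^i(a)$. Unless stated otherwise, probabilities and expectations refer to data drawn from this model.

\subsection{Fractional free energy}

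Let $q^i$ be a distribution on the histories of target $i$, and let $q_u^i$ be the probability that it uses measurement $u$. The feasible set $\cQ$ consists of those $q=(q^1,\dots,q^n)$ for which $q_u^0=1-\sum_{i=1}^nq_u^i\ge0$ for all $u$. Put $\varphi(t)=-(1-t)\log(1-t)$ and
\begin{align}
H_\Sigma(q)&=\sum_{i=1}^nH(q^i),\qquad
B_s(q)=\sum_{u\in Z_s}\Big[\sum_{i=1}^n\varphi(q_u^i)-\varphi\Big(\sum_{i=1}^nq_u^i\Big)\Big],\\
J_0(q)&=-\Lambda+\sum_{i,a}q^i(a)\log w^i(a)+\sum_uq_u^0\log\lambda_u+H_\Sigma(q),\\
J_\gamma(q)&=J_0(q)-\sum_s\gamma_sB_s(q),\qquad \gamma_s\in[0,1].
\end{align}
The beliefs are the maximiser of $J_\gamma$ over $\cQ$. It is unique when $\Gamma<1$ and $L(Z)>0$. For $\Gamma<1$ we write
\begin{equation}
\kappa=\min\{1,\,2-2\Gamma\}.
\end{equation}

Up to a constant, $-J_\gamma$ is the free energy of \cite{WL} with the states eliminated, and with the false alarm coefficient $\beta_s$ of that paper equal to $\gamma_s$. This is the choice that is exact for a lone target. To see the equivalence, note that the entropy $H(x^i)+\sum_sH(a_s^i|x^i)$ used in \cite{WL} is the largest entropy of a joint law of $(x^i,a^i)$ with the given pairwise marginals. One may thus optimise over joint laws, and the optimal law of $x^i$ given $a^i$ is the exact conditional posterior. The belief in a set $A$ of states is
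\begin{equation}\label{eq:state}
q^i(A)=\sum_aq^i(a)\Pr(x^i\in A\,|\,Z,a^i=a).
\end{equation}
For a finite state space the pairwise form has polynomial size. Setting all $\gamma_s=1$ gives the Bethe free energy.

\subsection{Loss and conflict}

\begin{definition}
The \textbf{loss} and the \textbf{conflict count} of $q\in\cQ$ are
\begin{equation}
D=\sum_{i=1}^n\KL(p^i\|q^i),\qquad R(q)=\sum_ur_u,\qquad r_u=\sum_{1\le i<k\le n}q_u^iq_u^k.
\end{equation}
The \textbf{loss rate} and the \textbf{conflict rate} of a method are $\ell=\E D/\bar m$ and $c=\E R/\bar m$.
\end{definition}

By \eqref{eq:state}, $D$ also bounds the sum of the divergences between the exact and approximate state marginals. Since $r_u\le1/2$, we have $c\le1/2$. Uncertainty over whether a measurement belongs to one particular target or is a false alarm does not contribute to $R$. Bounds involving $\log(5/c)$ are interpreted as zero at $c=0$.

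\section{Accuracy of variational multiple scan data association}

We first compare the variational objective with $\log L(Z)$, and then convert this comparison into statements about the beliefs.

\subsection{Bound on the free energy}

For $\alpha\in(0,1]$, define the penalty
\begin{equation}
\pen_\alpha(q)=R(q)\log(4/\alpha^3)+3\alpha m.
\end{equation}

\begin{theorem}\label{th:ev}
For every model of section \ref{ss:model} and every $\alpha\in(0,1]$,
\begin{align}
\int\sup_{q\in\cQ}\exp\{J_0(q)-\pen_\alpha(q)\}\,\delta Z&\le1,\label{eq:ev1}\\
\int\sup_{q\in\cQ}\exp\{J_0(q)\}\,\delta Z&\le e^{nS}.\label{eq:ev2}
\end{align}
\end{theorem}

The proof is in appendix \ref{app:ev}. Its idea is to describe the data through independent draws from the beliefs. Some measurements are then described more than once, and others are left out. Feasibility of $q$ makes these two effects equal on average at each measurement. The information saved on repetitions pays for the omissions, so the terms that depend on sensor resolution cancel. The penalty is the cost of marking the measurements affected.

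For any measurable choice of $q\in\cQ$, let $\Delta=J_0(q)-\log L(Z)$. By \eqref{eq:ev1},
\begin{equation}\label{eq:exp}
\E\exp\{\Delta-\pen_\alpha(q)\}\le1.
\end{equation}
Apply Jensen's inequality with $\alpha=c$, or let $\alpha\to0$ if $c=0$. Since $4^{1/3}e<5$, we obtain
\begin{equation}\label{eq:mean}
\E\Delta\le3\bar m\,c\log(5/c).
\end{equation}

\subsection{Concavity of the entropy terms}

\begin{lemma}\label{lem:conc}
For each scan $s$ and target $i$:
\begin{enumerate}
\item $0\le B_s\le n$, and $H_\Sigma-B_s$ is concave on $\cQ$.
\item $H_\Sigma(q)-\frac12B_s(q)-H(q^i)$ is concave on $\cQ$.
\item If $\tilde P$ is a distribution on global hypotheses with marginals $\tilde p$, then $H(\tilde P)\le H_\Sigma(\tilde p)-\frac12B_s(\tilde p)$.
\end{enumerate}
\end{lemma}

The concavity in part 1 is due to \cite{Von,WL}. For one scan without missed detections or false alarms, part 3 is the upper bound on the permanent conjectured in \cite{CY} and proved in \cite{AR}. We derive it from part 2 by conditioning on one target at a time, in the spirit of the clamping arguments of \cite{WD}.

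\begin{lemma}\label{lem:gap}
Let $\Gamma<1$ and $L(Z)>0$, and let $q$ maximise $J_\gamma$. For any distribution $\tilde P$ supported within the support of $P$, with marginals $\tilde p$, and any target $k$,
\begin{equation}\label{eq:gap}
\max\Big\{(1-\Gamma)\sum_i\KL(\tilde p^i\|q^i),\ \kappa\KL(\tilde p^k\|q^k)\Big\}
\le\Delta+\KL(\tilde P\|P)+\frac{1-\kappa}2\max_sB_s(\tilde p).
\end{equation}
\end{lemma}

Both lemmas are proved in appendix \ref{app:conc}.

\subsection{Accuracy of the beliefs}

\begin{theorem}\label{th:main}
Let the data be drawn from any model of section \ref{ss:model}, and let $q$ maximise $J_\gamma$.
\begin{enumerate}
\item If $\Gamma\le1/2$, then
\begin{equation}\label{eq:main}
\ell\le\frac3{1-\Gamma}\,c\log\frac5c\le6c\log\frac5c.
\end{equation}
Moreover, for fixed $\alpha,\delta\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:cert}
D\le\frac1{1-\Gamma}\Big[R(q)\log\frac4{\alpha^3}+3\alpha m+\log\frac1\delta\Big].
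\end{equation}
\item If $1/2<\Gamma<1$, then $\ell\le K_\Gamma\,c^{2-2\Gamma}\log(5/c)$, where $K_\Gamma$ depends only on $\Gamma$.
\end{enumerate}
\end{theorem}

For part 1, take $\tilde P=P$ in lemma \ref{lem:gap}. As $\kappa=1$, this gives $(1-\Gamma)D\le\Delta$. Then \eqref{eq:main} follows from \eqref{eq:mean}, and \eqref{eq:cert} follows from \eqref{eq:exp} by Markov's inequality. Part 2 is proved in appendix \ref{app:large}.

The right-hand side of \eqref{eq:cert} can be evaluated on a single data set from the output of the tracker. The theorem also controls coverage, which was the criterion examined in \cite{WL}.

\begin{corollary}
In the setting of theorem \ref{th:main}, suppose that each target is given a data-dependent region of belief at least $1-\varepsilon$. The expected fraction of targets that lie outside their regions is at most $(\sqrt\varepsilon+\sqrt{\bar m\ell/n})^2$.
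\end{corollary}

Indeed, let $A^i$ be the complement of the region for target $i$, and let $p^i(A^i)$ be its posterior probability. Divergence dominates squared Hellinger distance, so $\sqrt{p^i(A^i)}\le\sqrt\varepsilon+\sqrt{\KL(p^i\|q^i)}$. Minkowski's inequality, over the data and a uniformly chosen target, gives the result.

\subsection{Tails for an individual target}

The preceding bounds are averages over targets. For an individual target we obtain the optimal exponent, with a constant that depends on the problem size but not on the priors or sensors.

\begin{theorem}\label{th:tail}
Let the data be drawn from any model of section \ref{ss:model}, let $\Gamma<1$, and let $q$ maximise $J_\gamma$. If $A$ is a data-dependent set of states with $q^i(A)\le\varepsilon$, then
\begin{equation}
\Pr(x^i\in A)\le e^{n(S+1/2)}\varepsilon^\kappa.
\end{equation}
\end{theorem}

This is proved in appendix \ref{app:large}. A lone target shows that the exponent cannot exceed one, and theorem \ref{th:conv} shows that $\kappa$ is optimal when $\Gamma>1/2$. Thus the probability of ruling out the truth is guaranteed to be $O(\varepsilon)$ precisely when $\Gamma\le1/2$. The batch weights used in the experiments of \cite{WL} have $\Gamma=S/(S+1)$, for which $\kappa=2/(S+1)$.

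\subsection{Recursive processing of scans}
\label{ss:rec}

The \emph{recursive filter with weight $\gamma$} solves a single scan problem with weight $\gamma$ at each step. It uses the resulting state beliefs \eqref{eq:state} as independent priors for the next scan. JPDA is the same recursion with exact single scan marginals. For these methods, $R$ is the sum of the conflict counts of the $S$ steps, and $D$ is the sum over targets of the divergences from the exact state marginals to the final state beliefs.

\begin{theorem}\label{th:rec}
For data drawn from any model of section \ref{ss:model}, the recursive filter with weight zero is almost surely well defined, and satisfies $\ell\le3c\log(5/c)$. The bound remains valid if $D$ is replaced by the divergence from the exact joint state posterior to the product of the final beliefs.
\end{theorem}

The proof is in appendix \ref{app:rec}. Unlike the analysis of factored filters in \cite{BK}, it assumes neither mixing dynamics nor a bound on the projection error, although its conclusion is per measurement.

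\subsection{Uses and limitations of the results}

The results suggest weights with $\Gamma\le1/2$ for batch processing, and weight zero for beliefs that are carried forward recursively. The conflict count can then be reported alongside the beliefs. For example, a conflict rate of $10^{-3}$ implies a loss below $0.052$ nats per measurement, whatever the size of the scene.

The model must be correct, and errors due to particle sampling or incomplete optimisation are not included. At large conflict rates the bound is a few nats per measurement, and we do not claim that $c$ is small whenever the exact posterior is unambiguous. The constant in theorem \ref{th:tail} is useful only for small problems. Finally, for $1/2<\Gamma<1$ we do not know whether the power of $c$ in theorem \ref{th:main} can be raised to one.

\section{Examples}
\label{sec:ex}

The following theorem gives the converses. Its examples have no false alarms and have uniform measurement densities, so the optimisation can be carried out by hand.

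\begin{theorem}\label{th:conv}
\leavevmode
\begin{enumerate}
\item For any weights with $\Gamma\ge1$ and any $\varepsilon>0$, there is a two-target model with $c<\varepsilon$ and $\ell=\infty$. With probability greater than $1/2-\varepsilon$, both true states receive zero belief.
\item For JPDA, and for the recursive filter with any fixed weight $\gamma\in(0,1)$, there are two-target models with $S\to\infty$ in which $c\to0$ while $\ell$ grows exponentially in $S$.
\item For any weights with $1/2<\Gamma<1$, there are two-target models and data-dependent sets $A$ with $q^1(A)\le\varepsilon$, $\varepsilon\to0$, and $\Pr(x^1\in A)\ge(1-o(1))\varepsilon^\kappa$.
\item For $S\ge3$ and any weights with $\Gamma<1$, there are five-target models with arbitrarily small $c>0$ and $\ell\ge\frac1{1500}c\log(5/c)$.
\end{enumerate}
\end{theorem}

\subsection{Two targets}

Let $x^1,x^2\in\{1,\dots,N\}$. Every scan detects both targets, with measurements uniform on $[x^i,x^i+1)$. If $x^1\ne x^2$, the data reveal the two occupied cells, and the only question is which target is in which. Let $\theta$ be the posterior log-odds of the true assignment. Beliefs with a finite objective are described by the common probability $y$ that each target gives to its true cell. We have $H_\Sigma=B_s=2h(y)$, so
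\begin{equation}\label{eq:two}
J_\gamma=\theta y+2(1-\Gamma)h(y)+\text{const},\qquad R=2Sy(1-y).
\end{equation}

For parts 1 and 2, let $x^2$ be uniform and $\Pr(x^1=k)\propto e^{\eta k/N}$, where $\eta>0$. The states coincide with probability $1/N$, and this event contributes at most $1/(2N)$ to $c$. Otherwise $\eta/N\le|\theta|\le\eta$, so each assignment has posterior probability at least $1/(1+e^\eta)$.

If $\Gamma\ge1$, the maximiser of \eqref{eq:two} is $y=\ind\{\theta>0\}$. It has no conflicts, and it is wrong with probability at least $(1-1/N)/(1+e^\eta)$. Taking $N$ large and $\eta$ small proves part 1.

In the recursive filter, the first scan gives $\logit y_1=\theta/[2(1-\gamma)]$. The product of the beliefs after scan $s$ assigns log-odds $2\logit y_s$ to the true assignment against the swap, and the next scan does not distinguish between them. Hence
\begin{equation}\label{eq:growth}
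\logit y_s=\frac{\theta}{2(1-\gamma)^s}.
\end{equation}
By \eqref{eq:two}, the weight $1/2$ gives exact single scan marginals here, so JPDA follows \eqref{eq:growth} with $\gamma=1/2$. Take $\eta=1$ and $N=S$. Since $y(1-y)\le e^{-|\logit y|}$,
\[
c\le\frac1{2S}+\frac1S\sum_{s=1}^S\exp\Big\{-\frac{(1-\gamma)^{-s}}{2S}\Big\}=O\Big(\frac{\log S}S\Big).
\]
On the other hand, $m=2S$, and $D\ge2|\logit y_S|/(1+e)-2\log2$ when the states differ. This proves part 2.

The sequential variant of \cite{WL}, with weight $\gamma$ on the newest scan and zero on earlier scans, also follows \eqref{eq:growth}. Its modification of the factors keeps $y_s$ optimal when the weight is reset to zero, which makes the linear coefficient in \eqref{eq:two} equal to $2\logit y_s$.

For part 3, take $N=2$ and $\Pr(x^1=2)=\Pr(x^2=1)=t$. Let $A=\{2\}$ when both cells are occupied, and $A=\emptyset$ otherwise. In the former case, \eqref{eq:two} gives $q^1(A)=\varepsilon$ with $\logit\varepsilon=(2/\kappa)\logit t$. Thus $\Pr(x^1\in A)=t^2\sim\varepsilon^\kappa$ as $t\to0$.

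\subsection{Optimality of the rate}

Each of targets $1,\dots,4$ is active with probability $t$, and is otherwise never detected. When active, they are detected in the scans $\{2,3\}$, $\{1,3\}$, $\{1,2\}$ and $\{3\}$ respectively, with measurements uniform on $[0,1)$. Target 5 is always detected, in scan 1 only, uniformly on $[1,2)$. Thus $\bar m=1+7t$.

If at most one of the first four targets is active, only the true hypothesis has a finite objective, and $R=0$. Since $R\le m/2\le4$ always, we have $c\le24t^2$.

Suppose that exactly targets 3 and 4 are active, which has probability $t^2(1-t)^2$. Let $y_i$ be the belief that target $i$ is active. Covering the three measurements in $[0,1)$ requires
\[
y_4=y,\qquad y_1=y_2=(1-y)/2,\qquad y_3=(1+y)/2
\]
for some $y\in[0,1]$. The exact posterior has $y=1$, so $D\ge\log(1/y)$.

Up to a constant, $J_\gamma$ is $-\frac y2\log\frac{1-t}t$ plus fifteen terms of the form $v\log v$ with coefficients in $[-1,1]$. Eight come from $H_\Sigma$ and seven from the $B_s$. Each $v$ is an affine function of $y$ with slope in $[-1,1]$, so each term differs from its value at $y=0$ by at most $y\log(e/y)$. Comparing the optimum with $y=0$ gives
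\begin{equation}\label{eq:tri}
D\ge\log\frac1y\ge\frac1{30}\log\frac{1-t}t-1.
\end{equation}
For small $t$ it follows that $c>0$ and $\ell\ge(\frac1{30}-o(1))t^2\log(1/t)$. Since $c\log(5/c)\le48t^2\log(1/t)$, part 4 is proved.

This example also shows why the data must come from the model. Adding isolated targets like the fifth makes $R/m$ arbitrarily small on the above data set, while \eqref{eq:tri} makes $D/m$ arbitrarily large as $t\to0$.

\section{Conclusion}

On data drawn from the standard model with independent targets, a vanishing conflict rate guarantees a vanishing loss rate exactly when the fractional weights sum to less than one. If they sum to at most one half, the loss is $O(c\log(1/c))$ per measurement with an absolute constant, and a high probability bound can be computed from the beliefs. The same rate holds for a recursive filter with weight zero. It fails for JPDA, whose repeated projection onto exact marginals can count the same evidence exponentially many times.

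\appendices

\section{Proof of the bound on the free energy}
\label{app:ev}

\subsection{Entropy inequalities}

In this subsection, $Z$ is a random subset of a finite ordered set $\Omega$, with an arbitrary distribution. Let $Z_{<u}$ be the part of $Z$ that precedes $u$, and let $\pi_u=\Pr(u\in Z|Z_{<u})$.

The first lemma adapts the chain rule proof of Shearer's inequality (see \cite{MT}, and \cite{Fin} for the integral form). In those results the cover is fixed in advance, whereas here it may depend on $Z$.

\begin{lemma}\label{lem:sub}
If $W\subseteq Z$ is a random set, then $I(W;Z)\ge\sum_u\E[\ind\{u\in W\}\log(1/\pi_u)]$.
\end{lemma}

\begin{proof}
The chain rule and data processing give
\[
I(W;Z)\ge\sum_uI(\ind\{u\in W\};\ind\{u\in Z\}\,|\,Z_{<u}).
\]
Each term is the expected divergence between the laws of $\ind\{u\in Z\}$ with and without knowledge of $\ind\{u\in W\}$. This divergence is $\log(1/\pi_u)$ when $u\in W$, and is non-negative otherwise.
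\end{proof}

\begin{lemma}\label{lem:core}
Let $Y_1,\dots,Y_n$ be subsets of $Z$ that are conditionally independent given $Z$. Suppose that $q_u^i=\Pr(u\in Y_i|Z)$ satisfies $q_u^0=1-\sum_{i=1}^nq_u^i\ge0$, and let $R=\sum_u\sum_{1\le i<k\le n}q_u^iq_u^k$. Then there is a random set $C\subseteq Z$, with $\Pr(u\in C|Z)=q_u^0$ for $u\in Z$, such that for all $\alpha\in(0,1]$,
\begin{equation}\label{eq:core}
H(Z)+\sum_iH(Y_i|Z)\le\sum_iH(Y_i)+H(C)+\log(4/\alpha^3)\,\E R+3\alpha\,\E|Z|.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=(Y_1,\dots,Y_n)$, let $N_u$ be the number of $Y_i$ containing $u$, and put
\[
e_u=\E[(N_u-1)_+|Z],\qquad \mathcal E=\sum_u\E e_u,\qquad \Xi=\sum_u\E[e_u\log(1/\pi_u)].
\]
Since $(N-1)_+\le\binom N2$, we have $\mathcal E\le\E R$.

\emph{Omitted points.} For $u\in Z$, we have $\Pr(N_u=0|Z)=q_u^0+e_u$. Place each $u\in Z$ with $N_u=0$ in $C$ with probability $q_u^0/(q_u^0+e_u)$, and otherwise in a set $U$. Then $C$ has the required marginals, and $\Pr(u\in U|Z)=e_u$. As $Z$ is the disjoint union of $\bigcup_iY_i$, $C$ and $U$,
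\begin{equation}\label{eq:a1}
H(Z)+\sum_iH(Y_i|Z)=H(Z,Y)\le H(Y)+H(C)+H(U\,|\,Z\setminus U).
\end{equation}
The sets $U_{<u}$ and $Z\setminus U$ determine $Z_{<u}$, so the last term is at most $\sum_uH(\ind\{u\in U\}|Z_{<u})$. Comparison with a Bernoulli law of odds $t$ shows that $h(x)\le x\log(1/t)+t$. Taking $t=\alpha\pi_u$, and noting that terms with $\pi_u=0$ vanish, gives
\begin{equation}\label{eq:a2}
H(U\,|\,Z\setminus U)\le\Xi+\mathcal E\log(1/\alpha)+\alpha\,\E|Z|.
\end{equation}

\emph{Repeated points.} Give the indices $1,\dots,n$ distinct deterministic labels, which are infinite binary strings. For a finite string $v$ of length $|v|$, let $Y_{[v]}$ be the tuple of those $Y_i$ whose labels begin with $v$, and let $V_v$ be their union. Put $W_v=V_{v0}\cap V_{v1}$. Only finitely many $W_v$ can be non-empty. A binary tree with $N\ge1$ leaves has $N-1$ branching nodes, so
\begin{equation}\label{eq:branch}
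\sum_v\ind\{u\in W_v\}=(N_u-1)_+.
\end{equation}

If $u\in W_v$, then $v$ is the longest common prefix of the labels of some pair $i<k$ with $u\in Y_i\cap Y_k$. For two independent uniform labels, this prefix has mean length one. By averaging, we may therefore fix the labels so that
\begin{equation}\label{eq:labels}
\sum_v|v|\,\E|W_v|\le\E R.
\end{equation}

Any discrete variables satisfy $I(V;V')\ge I(W;V')-H(W|V)=H(W)-H(W|V)-H(W|V')$. Telescoping over the tree and using data processing, we find
\begin{equation}\label{eq:tele}
\sum_iH(Y_i)-H(Y)=\sum_vI(Y_{[v0]};Y_{[v1]})\ge\sum_v\big[H(W_v)-H(W_v|V_{v0})-H(W_v|V_{v1})\big].
\end{equation}
By lemma \ref{lem:sub} and \eqref{eq:branch}, $\sum_vH(W_v)\ge\sum_vI(W_v;Z)\ge\Xi$.

For random sets $W\subseteq V$, comparison with the law $t^{|W|}/(1+t)^{|V|}$ gives $H(W|V)\le\E|W|\log(1/t)+t\,\E|V|$. Use this with $t=\alpha2^{-|v|}$. For each $k\ge0$,
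\[
\sum_{|v|=k}\E(|V_{v0}|+|V_{v1}|)\le\sum_i\E|Y_i|\le\E|Z|.
\]
With \eqref{eq:branch} and \eqref{eq:labels}, inequality \eqref{eq:tele} now yields
\begin{equation}\label{eq:a3}
H(Y)\le\sum_iH(Y_i)-\Xi+2\mathcal E\log(1/\alpha)+(\log4)\,\E R+2\alpha\,\E|Z|.
\end{equation}
Substitute \eqref{eq:a2} and \eqref{eq:a3} into \eqref{eq:a1}. The terms $\Xi$ cancel, and $\mathcal E\le\E R$ gives \eqref{eq:core}.
\end{proof}

\subsection{Finite measurement spaces}

Choose finitely many disjoint cells in the measurement space of each scan, and let $\Omega$ be the set of all these cells. For $Y\subseteq\Omega$, let $f_i(Y)$ be the probability that target $i$ produces one measurement in each cell of $Y$ and no others. Let $\bar\lambda_u$ be the integral of the false alarm intensity over cell $u$, and put $f_0(C)=e^{-\Lambda}\prod_{u\in C}\bar\lambda_u$. Each of $f_0,\dots,f_n$ sums to at most one. For $f_0$ this follows from $1+t\le e^t$.

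For $Z\subseteq\Omega$, identify histories with the subsets of $Z$ that they use, and define $J_0$ with the weights $f_i$ and $\bar\lambda_u$. Let $G(Z)=\max_q\{J_0(q)-\pen_\alpha(q)\}$. We claim that $\sum_Ze^{G(Z)}\le1$.

If the sum is non-zero, give $Z$ the distribution proportional to $e^{G(Z)}$. Given $Z$, draw the $Y_i$ independently from a maximising $q$, and take $C$ from lemma \ref{lem:core}. Under this distribution,
\begin{equation}
\log\sum_Ze^{G(Z)}=H(Z)+\E G=H(Z)+\sum_i\big[H(Y_i|Z)+\E\log f_i(Y_i)\big]+\E\log f_0(C)-\E\pen_\alpha(q).
\end{equation}
Gibbs' inequality gives $\E\log f_i(Y_i)\le-H(Y_i)$ and $\E\log f_0(C)\le-H(C)$. The right-hand side is thus at most zero by \eqref{eq:core}. This is the finite version of \eqref{eq:ev1}.

For \eqref{eq:ev2}, repeat the construction with $G=\max_qJ_0(q)$. Put $\sigma_u=\E[N_u|Z_{<u}]$ and $g_u=\pi_u-\sigma_u\in[0,\pi_u]$. The chain rule and lemma \ref{lem:sub} give
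\begin{align*}
H(Z)&\le\sum_u\E[\pi_u\log(1/\pi_u)+\pi_u],\\
\sum_i\big[H(Y_i|Z)+\E\log f_i(Y_i)\big]&\le-\sum_iI(Y_i;Z)\le-\sum_u\E[\sigma_u\log(1/\pi_u)],\\
\E\log f_0(C)&\le\sum_u\E[g_u\log\bar\lambda_u-\bar\lambda_u].
\end{align*}
Add these, and use $g_u\log(\bar\lambda_u/\pi_u)\le g_u\log(\bar\lambda_u/g_u)\le\bar\lambda_u-g_u$. The result is
\[
\log\sum_Ze^{G(Z)}\le\sum_u\E\sigma_u=\sum_i\E|Y_i|\le nS.
\]

\subsection{Continuous measurement spaces}

\begin{proof}[Proof of theorem \ref{th:ev}]
Take as cells the dyadic cubes of side $2^{-k}$ in $[-k,k)^{d_s}$. Suppose that the measurements of a continuous data set $Z$ lie in distinct cells. Define $G_k(Z)$ as the supremum of $J_0-\pen_\alpha$, with each $w^i(a)$ and $\lambda_u$ replaced by its average over the corresponding product of cells. For other data sets put $G_k=-\infty$.

Since $\sum_{i=0}^nq_u^i=1$, the value $e^{G_k(Z)}$ is the finite-space value $e^G$ divided by the product of the volumes of the occupied cells. This product is also the measure, under $\delta Z$, of the data sets with exactly one measurement in each of those cells and no others. Hence $\int e^{G_k}\delta Z\le1$.

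For almost every $Z$, the measurements eventually lie in distinct cells. By the Lebesgue differentiation theorem, the finitely many averaged weights also converge to the original weights. The objective then converges for each fixed $q$, so $\liminf_kG_k\ge\sup_q\{J_0(q)-\pen_\alpha(q)\}$. This supremum is lower semicontinuous in the weights, and hence measurable. Fatou's lemma proves \eqref{eq:ev1}. The same argument without the penalty proves \eqref{eq:ev2}.
\end{proof}

\section{Proof of the concavity properties}
\label{app:conc}

We use theorem 20 of \cite{Von}, which states that $H(\xi)-\sum_j\varphi(\xi_j)$ is concave on the probability simplex.

\begin{proof}[Proof of lemma \ref{lem:conc}]
The function $\varphi$ is concave with $\varphi(0)=0$, so it is subadditive and $B_s\ge0$. Also $0\le\varphi(t)\le t$, so $B_s\le n$.

Write $H(q^k)=H(a^k|a_s^k)+H(a_s^k)$, where the conditional entropy is concave in $q^k$. The function
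\[
T_k(q)=H(q^k)-\sum_{u\in Z_s}\varphi(q_u^k)
\]
is concave, because it is the sum of this conditional entropy, the function from \cite{Von} applied to the law of $a_s^k$, and $\varphi(q^k(a_s=0))$. Part 1 follows from
\[
H_\Sigma-B_s=\sum_kT_k-\sum_{u\in Z_s}q_u^0\log q_u^0.
\]

For part 2, let $o_k=q^k(a_s=0)$. Using $\sum_{k\in\{0,\dots,n\}\setminus\{i\}}q_u^k=1-q_u^i$, we have
\begin{equation}
2H_\Sigma-B_s-2H(q^i)=\sum_{\substack{1\le k\le n\\k\ne i}}\big[T_k+H(a^k|a_s^k)-o_k\log o_k\big]
-\sum_{u\in Z_s}\sum_{\substack{0\le k\le n\\k\ne i}}q_u^k\log\frac{q_u^k}{1-q_u^i}.
\end{equation}
The right-hand side is concave, since $(x,y)\mapsto x\log(x/y)$ is jointly convex.

For part 3, put $F=H_\Sigma-\frac12B_s$, and use induction on the number of targets whose histories are not deterministic under $\tilde P$. If there are none, both sides are zero. Otherwise choose such a target $i$, and let $\tilde p_a$ be the marginals conditioned on $a^i=a$. These lie in $\cQ$, average to $\tilde p$, and have zero entropy for target $i$. The induction hypothesis and part 2 give
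\[
H(\tilde P)\le H(\tilde p^i)+\sum_a\tilde p^i(a)F(\tilde p_a)\le H(\tilde p^i)+\big[F(\tilde p)-H(\tilde p^i)\big]=F(\tilde p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:gap}]
Suppose that $t_i\ge0$ and that $J_\gamma(q)-\sum_it_iH(q^i)$ is a concave function. Let $q_\tau=(1-\tau)q+\tau\tilde p$, where $q$ is the maximiser. Then
\[
H(q_\tau^i)-(1-\tau)H(q^i)-\tau H(\tilde p^i)=(1-\tau)\KL(q^i\|q_\tau^i)+\tau\KL(\tilde p^i\|q_\tau^i),
\]
and therefore
\[
0\ge J_\gamma(q_\tau)-J_\gamma(q)\ge\tau\Big[J_\gamma(\tilde p)-J_\gamma(q)+\sum_it_i\KL(\tilde p^i\|q_\tau^i)\Big].
\]
Dividing by $\tau$ and letting $\tau\to0$ gives
\begin{equation}\label{eq:breg}
\sum_it_i\KL(\tilde p^i\|q^i)\le J_\gamma(q)-J_\gamma(\tilde p)\le J_0(q)-J_\gamma(\tilde p).
\end{equation}

We may take all $t_i=1-\Gamma$, since $\sum_s\gamma_s(H_\Sigma-B_s)$ is concave. We may also take $t_k=\kappa$ and the other $t_i$ zero. To check this, let $F_s=H_\Sigma-\frac12B_s-H(q^k)$. Then
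\[
H_\Sigma-\sum_s\gamma_sB_s-\kappa H(q^k)=
\begin{cases}
\sum_s2\gamma_sF_s+(1-2\Gamma)\sum_{i\ne k}H(q^i),&\Gamma\le1/2,\\[2pt]
\sum_s(\gamma_s/\Gamma)\big[\kappa F_s+(1-\kappa)(H_\Sigma-B_s)\big],&\Gamma>1/2,
\end{cases}
\]
which is concave by lemma \ref{lem:conc}.

It remains to bound $J_\gamma(\tilde p)$. From the definitions,
\[
J_0(\tilde p)=\log L-\KL(\tilde P\|P)+H_\Sigma(\tilde p)-H(\tilde P).
\]
Let $B=\max_sB_s(\tilde p)$. Part 3 of lemma \ref{lem:conc} gives $H_\Sigma(\tilde p)-H(\tilde P)\ge B/2$, and $\sum_s\gamma_sB_s(\tilde p)\le\Gamma B$. Since $\Gamma-\frac12\le\frac{1-\kappa}2$, we obtain
\[
J_\gamma(\tilde p)\ge\log L-\KL(\tilde P\|P)-\frac{1-\kappa}2B.
\]
Substitution into \eqref{eq:breg} proves \eqref{eq:gap}.
\end{proof}

\section{Proof of the bounds for large weights and for tails}
\label{app:large}

When $\Gamma>1/2$, the last term of \eqref{eq:gap} depends on the unknown posterior. The following lemma exchanges it, one measurement at a time, for a multiple of the loss and a power of the conflict. Let $d(x,y)=x\log(x/y)-x+y\ge0$.

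\begin{lemma}\label{lem:col}
Let $p,q\in[0,1]^n$ each have sum at most one. Put
\[
b=\sum_i\varphi(p_i)-\varphi\Big(\sum_ip_i\Big),\qquad \bar d=\sum_id(p_i,q_i),\qquad r=\sum_{i<k}q_iq_k.
\]
For $\rho>0$, let $\nu=\rho/(1+\rho)$ and $M=e^{1+1/\rho}$. Then $b\le\rho\bar d+4(1+\rho)M^2r^\nu$.
\end{lemma}

\begin{proof}
Assume that $\bar d<\infty$, and that $q_1$ is the largest entry of $q$. Let $x=\sum_ip_i$ and $y=x-p_1$, and define $\bar x$ and $\bar y$ in the same way from $q$. Then $r\ge(\bar x^2-q_1\bar x)/2=\bar x\bar y/2$. By the log sum inequality, $\bar d\ge d(x,\bar x)$ and $\bar d\ge d(y,\bar y)$.

Since $0\le\varphi(t)\le t$, we have $b\le x$ and
\[
b\le\varphi(x-y)+y-\varphi(x)=\int_{x-y}^x\log\frac1{1-t}\,\mathrm dt.
\]
This integral is at most $y\log(e/y)$, and is at most $2xy$ if $x\le1/2$. We may assume that $y>0$, and hence that $\bar y>0$. There are three cases.
\begin{enumerate}
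\item If $x\ge M\bar x$, then $\rho\bar d\ge\rho x(\log M-1)=x\ge b$.
\item Suppose that $x<M\bar x$ and $x\le1/2$. If $y\ge M\bar y$, then $\rho\bar d\ge y\ge b$. Otherwise $b\le2M^2\bar x\bar y\le4M^2r\le4M^2r^\nu$.
\item Suppose that $1/2<x<M\bar x$. Then $\bar y\le2r/\bar x\le4Mr$, and
\[
b-\rho\bar d\le y\log\frac ey-\rho y\log\frac y{e\bar y}=(1+\rho)\,y\log\frac{e\bar y^\nu}y\le(1+\rho)\bar y^\nu\le4(1+\rho)M^2r^\nu.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of theorem \ref{th:main}, part 2]
Here $\kappa=2-2\Gamma\in(0,1)$. Lemma \ref{lem:gap} with $\tilde P=P$ gives
\begin{equation}\label{eq:c1}
\kappa D\le2\Delta+(1-\kappa)\max_sB_s(p).
\end{equation}
In particular, $D$ is finite. For $\tau\in(0,1/2]$, set $\rho=(1-\tau)\kappa/(1-\kappa)$. Then
\[
(1-\kappa)(1+\rho)\le1,\qquad M^2\le e^{4/\kappa-2},\qquad \nu=\frac{(1-\tau)\kappa}{1-\tau\kappa}\ge\kappa-\tau.
\]
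Apply lemma \ref{lem:col} at each measurement of scan $s$. The sum of the terms $\bar d$ is at most the sum over $i$ of the divergences between the laws of $a_s^i$ under $p^i$ and $q^i$, and this is at most $D$. Inequality \eqref{eq:c1} becomes
\[
\tau\kappa D\le2\Delta+4e^{4/\kappa-2}\sum_ur_u^\nu.
\]
Jensen's inequality gives $\E\sum_ur_u^\nu\le\bar mc^\nu$. If $c=0$, then $\ell=0$ by \eqref{eq:mean}. Otherwise take $\tau=1/\log(5/c)<1/2$, so that $c^\nu\le ec^\kappa$. Using \eqref{eq:mean} again,
\[
\ell\le\frac{\log(5/c)}\kappa\big[6c\log(5/c)+2e^{4/\kappa}c^\kappa\big].
\]
Since $c^{1-\kappa}\log(5/c)\le2/(1-\kappa)$, we may take $K_\Gamma=[12/(1-\kappa)+2e^{4/\kappa}]/\kappa$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:tail}]
Fix the data. Let $g(a)=\Pr(x^i\in A|Z,a^i=a)$, and suppose that $p^i(A)=\sum_ap^i(a)g(a)>0$. Define $\tilde P(\ba)=P(\ba)g(a^i)/p^i(A)$, and let $\zeta=\sum_a\tilde p^i(a)\log g(a)\le0$. Then
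\[
\KL(\tilde P\|P)=\zeta-\log p^i(A),\qquad \KL(\tilde p^i\|q^i)\ge\zeta-\log q^i(A),
\]
where the inequality follows from Jensen's inequality and \eqref{eq:state}. Lemma \ref{lem:gap} and $B_s\le n$ give
\[
\log p^i(A)\le\Delta+n/2+\kappa\log q^i(A)+(1-\kappa)\zeta.
\]
Hence $p^i(A)\le e^{\Delta+n/2}\varepsilon^\kappa$, which also holds if $p^i(A)=0$. Take expectations, and use $\E e^\Delta\le e^{nS}$ from \eqref{eq:ev2}.
\end{proof}

\section{Proof of the bound for the recursive filter}
\label{app:rec}

\begin{proof}[Proof of theorem \ref{th:rec}]
Write $X=(x^1,\dots,x^n)$. Let $\mu_s$ be the product of the state beliefs after scan $s$, with $\mu_0$ the prior. Let $w_s$, $q_s$ and $\Phi_s$ be the weights, maximiser and maximum of $J_0$ for scan $s$ under the prior $\mu_{s-1}$. If no hypothesis for that scan has positive weight, we stop the filter, and set $\Phi_s$ and all later maxima to $-\infty$.

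Apply lemma \ref{lem:gap} to this single scan problem, with $\Gamma=0$ and with $\tilde P$ a point mass at a hypothesis $\ba$ of positive weight. It gives
\[
\prod_iq_s^i(a^i)\ge e^{-\Phi_s}w_s(\ba).
\]
By \eqref{eq:state},
\[
\frac{\mathrm d\mu_s}{\mathrm d\mu_{s-1}}(X)=\prod_i\ \sum_{j:\,w_s^i(j)>0}q_s^i(j)\frac{\psi_s(x^i,j)}{w_s^i(j)}\ge e^{-\Phi_s}p(Z_s|X)
\]
for $\mu_{s-1}$-almost every $X$. The inequality follows by expanding the product and keeping only the terms that use no measurement twice. Indices with $w_s^i(j)=0$ contribute nothing to the likelihood $p(Z_s|X)$, as they have $\psi_s(x^i,j)=0$ almost everywhere.

By induction, $\mathrm d\mu_s/\mathrm d\mu_0\ge\prod_{t\le s}e^{-\Phi_t}p(Z_t|X)$. The exact posterior after each scan is therefore absolutely continuous with respect to $\mu_s$, and so the filter almost surely does not stop. Writing $P_X$ for the final joint state posterior, we also have
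\begin{equation}\label{eq:d1}
\KL(P_X\|\mu_S)\le\sum_s\Phi_s-\log L(Z).
\end{equation}

For fixed earlier data, theorem \ref{th:ev} with the prior $\mu_{s-1}$ shows that $\exp\{\Phi_s-\pen_\alpha(q_s)\}$ has integral at most one over $Z_s$. Integrating the scans in reverse order gives
\[
\E\exp\Big\{\sum_s\Phi_s-\log L(Z)-R\log(4/\alpha^3)-3\alpha m\Big\}\le1.
\]
The argument leading to \eqref{eq:mean} now bounds the expectation of \eqref{eq:d1} by $3\bar mc\log(5/c)$. Finally, $D\le\KL(P_X\|\mu_S)$ because $\mu_S$ is a product measure.
\end{proof}

\end{document}
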